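# A Direct Proof that Probabilistic System Z and Lexicographic Entailment Lie between Coherent and Logical Entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz showed that, for finite g-coherent knowledge bases of conditional constraints, g-coherent entailment implies $z$-entailment, which implies lexicographic entailment, which implies logical entailment. The first implication is the substantial one. The established route to it passes through a representation of g-coherent entailment by all admissible probability rankings. We give a self-contained proof of the full theorem in which a two-case argument replaces this representation. The only lemma is the familiar subset criterion for consistency, which we also prove. The same two cases give a short proof of the representation itself.

## 1 Introduction

A conditional constraint confines a conditional probability to an interval. Model-theoretic probabilistic logic [11] reasons from such constraints by considering all distributions that satisfy them. Probabilistic logic under coherence [3, 4] asks instead which further assessments can be added coherently.

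Lukasiewicz [9, 10] placed two entailment relations between these approaches, by extending Pearl's System $Z$ [12] and the lexicographic entailment of Lehmann [7] and Benferhat et al. [2]. His main theorem [9, Theorem 4.7] says that, for every g-coherent knowledge base $KB$ and every conditional constraint $C$,

$$KB \mathrel{\|\!\sim}^{g} C \;\Longrightarrow\; KB \mathrel{\|\!\sim}^{z} C \;\Longrightarrow\; KB \mathrel{\|\!\sim}^{lex} C \;\Longrightarrow\; KB \models C .$$

The last two implications are inclusions between sets of models. The first has to connect a definition by consistent extensions with a definition by preferred models. In [9], three results supply this connection:

1. The g-coherent consequences are the constraints accepted by all admissible probability rankings (Theorem 3.2 there).
2. The ranking of System $Z$ is admissible (Lemma 3.4).
3. Acceptance by that ranking is $z$-entailment (Lemma 3.6).

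The proofs are deferred to the long version [10]. As we recall it, the proof of the first result converts a probability ranking into a ranking of constraints, inserts a point constraint read off from a minimal model, shifts the ranks above it, and verifies admissibility again. We have not been able to check this recollection against the text of [10].

We keep the idea of reading a point constraint off a minimal model, but test its consistency one subset at a time. The subset criterion goes back to Adams [1] and to Goldszmidt and Pearl [6] for defaults, and to Gilio [5] and Biazzo et al. [4] for conditional constraints. Closest in spirit to our use of it is the result of [4] that g-coherent entailment is logical entailment from a suitable subset of the constraints. We do not use that result. The classical counterpart of the first implication is that rational closure extends preferential entailment [8, 12].

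This paper contributes the following:

- We prove the first implication without any of the three results above. No ranking has to be converted or modified. For the other two implications, we give the usual short arguments.
- We show that the same two cases prove the representation by probability rankings.

Sections 2 and 3 contain the definitions and the one lemma. Section 4.1 proves the main theorem. Sections 4.2 and 4.3, on which that proof does not depend, treat probability rankings and classical defaults. Section 5 concludes.

## 2 Preliminaries

We begin by fixing the language and the two standard entailment relations, following [9].

### 2.1 Probabilistic Knowledge Bases

*Events* are propositional formulas over finitely many atoms, and *worlds* are truth assignments. An *interpretation* $Pr$ is a probability distribution on the worlds. A *logical constraint* is an event that is required to have probability 1.

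A *conditional constraint* has the form $C=(\psi|\phi)[l,u]$, where $\psi,\phi$ are events and $l,u\in[0,1]$. We write $Pr\models C$ if $Pr(\phi)=0$ or $Pr(\psi|\phi)\in[l,u]$. We say that $Pr$ *verifies* $C$ if $Pr\models C$ and $Pr(\phi)>0$, and that it *falsifies* $C$ if $Pr\not\models C$.

A *knowledge base* $KB=(L,P)$ consists of finite sets $L$ and $P$ of logical and conditional constraints. In [9], the members of $P$ must also have nonempty intervals and distinct conditional events. We need neither restriction, so adding a constraint always gives another knowledge base.

### 2.2 Model-Theoretic Probabilistic Logic

*Logical entailment*, written $KB\models C$, means that all models of $L\cup P$ satisfy $C$.

### 2.3 Probabilistic Logic under Coherence

Fix $L$. A set $S$ of conditional constraints *tolerates* $C$ if some model of $L\cup S$ verifies $C$. A map $\sigma\colon P\to\{0,1,\dots\}$ is *admissible* if, for each $C\in P$, every $S\subseteq P$ that does not tolerate $C$ has a member $B$ with $\sigma(B)<\sigma(C)$. We call $KB$ *g-coherent* if it has an admissible map.

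For g-coherent $KB$, *g-coherent entailment* $KB\mathrel{\|\!\sim}^{g}(\psi|\phi)[l,u]$ means that $p\in[l,u]$ whenever $(L,P\cup\{(\psi|\phi)[p,p]\})$ is g-coherent.

A *witness* for $S$ is a model of $L\cup S$ that verifies at least one member of $S$. We also put

$$T_0=P,\qquad T_{i+1}=\{C\in T_i \mid T_i \text{ does not tolerate } C\}.$$

The next lemma is the known subset criterion [1, 4, 5, 6]. Its third condition is what makes System $Z$ well defined.

**Lemma 2.1** *For a knowledge base $KB=(L,P)$, the following are equivalent:*

*(1) $KB$ is g-coherent.*

*(2) Every nonempty $S\subseteq P$ has a witness.*

*(3) Some $T_i$ is empty.*

**Proof.** (1)⇒(2). If $\sigma$ is admissible, then $S$ tolerates any of its members with least $\sigma$.

(2)⇒(3). Each nonempty $T_i$ loses a member, and $P$ is finite.

(3)⇒(1). Let $\sigma(C)$ be the last $i$ with $C\in T_i$. Then $T_{\sigma(C)}$ tolerates $C$, and so do its subsets. Thus a set that does not tolerate $C$ has a member $B\notin T_{\sigma(C)}$, and $\sigma(B)<\sigma(C)$. □

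## 3 Nonmonotonic Probabilistic Logics

We next recall the two intermediate relations. Throughout this section, $KB=(L,P)$ is g-coherent. For an event $\phi$, let $M_\phi$ be the set of models $Pr$ of $L$ with $Pr(\phi)>0$.

### 3.1 System Z

By Lemma 2.1, the nonempty sets $P_i=T_i\setminus T_{i+1}$ partition $P$. This is the *$z$-partition*. For a model $Pr$ of $L$, put

$$\kappa^z(Pr)=\min\{i \mid Pr\models T_i\},$$

and give all other interpretations the value $\infty$. As in [9], the value of a model of $L$ is 0 if it satisfies $P$, and otherwise one more than the index of the last block that it violates. Since the $T_i$ decrease, a model of $L$ satisfies $T_i$ exactly when its value is at most $i$.

A member of $M_\phi$ is *$z$-minimal* if it minimizes $\kappa^z$ on $M_\phi$. For $C=(\psi|\phi)[l,u]$, we write $KB\mathrel{\|\!\sim}^{z}C$ if all $z$-minimal members of $M_\phi$ satisfy $C$.

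### 3.2 Lexicographic Entailment

We call $Pr'$ *lex-preferable* to $Pr$ if, for some $i$, it satisfies more members of $P_i$ than $Pr$ does, and equally many members of each $P_j$ with $j>i$. A member of $M_\phi$ is *lex-minimal* if no member of $M_\phi$ is lex-preferable to it. For $C=(\psi|\phi)[l,u]$, we write $KB\mathrel{\|\!\sim}^{lex}C$ if all lex-minimal members of $M_\phi$ satisfy $C$.

**Remark 3.1** The definitions printed in [9] minimize over all models of $L$. Examples 3.5 and 3.7 and Lemma 3.6 of that paper show that minimization over $M_\phi$ is intended.

Our proof covers the printed reading as well. Under it, the minimal models of either kind are just the models of $L\cup P$, because $P$ is empty or has a witness. Both relations then equal $\models$. The theorem reduces to the implication from $\mathrel{\|\!\sim}^{g}$ to $\models$, which follows from Theorem 4.1. □

## 4 Properties

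We first prove the main theorem, and then turn to probability rankings and classical defaults.

### 4.1 Relationship between Probabilistic Formalisms

The following is Theorem 4.7 of [9].

**Theorem 4.1** *Let $KB=(L,P)$ be a g-coherent knowledge base, and let $C=(\psi|\phi)[l,u]$. Then:*

*(a) $KB\mathrel{\|\!\sim}^{g}C$ implies $KB\mathrel{\|\!\sim}^{z}C$.*

*(b) $KB\mathrel{\|\!\sim}^{z}C$ implies $KB\mathrel{\|\!\sim}^{lex}C$.*

*(c) $KB\mathrel{\|\!\sim}^{lex}C$ implies $KB\models C$.*

**Proof.** (a) Let $Pr$ be $z$-minimal in $M_\phi$. Put $p=Pr(\psi|\phi)$ and $D=(\psi|\phi)[p,p]$. It suffices to show that $(L,P\cup\{D\})$ is g-coherent, since then $p\in[l,u]$. We apply Lemma 2.1. The nonempty subsets of $P$ already have witnesses, so we need one for each set $S\cup\{D\}$ with $S\subseteq P$.

- If $Pr\models S$, then $Pr$ is a witness, as it verifies $D$.
- If $Pr\not\models S$, take the largest $i$ with $S\subseteq T_i$. Some member of $S$ lies outside $T_{i+1}$, so it is verified by a model $W$ of $L\cup T_i$. Since $\kappa^z(W)\le i<\kappa^z(Pr)$, the minimality of $Pr$ forces $W(\phi)=0$. Hence $W\models D$, and $W$ is a witness.

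(b) Suppose that $Pr,Pr'\in M_\phi$ and $\kappa^z(Pr')<\kappa^z(Pr)=i+1$. Both satisfy every $P_j$ with $j>i$, and only $Pr'$ satisfies all of $P_i$. So $Pr'$ is lex-preferable to $Pr$. Hence every lex-minimal member of $M_\phi$ is $z$-minimal, and therefore satisfies $C$.

(c) Let $Pr\models L\cup P$. If $Pr(\phi)=0$, then $Pr\models C$. Otherwise $Pr$ is lex-minimal in $M_\phi$, since it satisfies all of $P$, and again $Pr\models C$. □

The proof also covers tight consequences. These are given by the infimum and supremum of the values allowed for $\psi|\phi$, and we have shown that the four sets of allowed values are nested.

When $\phi$ is not forced to have probability zero, the last three relations agree [9, Theorem 4.8].

**Corollary 4.2** *In the situation of Theorem 4.1, suppose that $L\cup P$ has a model in $M_\phi$. Then $KB\mathrel{\|\!\sim}^{z}C$, $KB\mathrel{\|\!\sim}^{lex}C$, and $KB\models C$ are equivalent.*

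**Proof.** The minimum of $\kappa^z$ on $M_\phi$ is 0, so all $z$-minimal members satisfy $L\cup P$. Thus $KB\models C$ implies $KB\mathrel{\|\!\sim}^{z}C$. Parts (b) and (c) close the cycle. □

One knowledge base shows that all three implications of Theorem 4.1 can be strict.

**Example 4.3** Take atoms $a,b,c$, and let $L=\emptyset$ and $P=\{(a|\top)[1,1],\,(b|\top)[1,1]\}$. The $z$-partition has one block.

The constraint $(a|c)[1,1]$ is a $z$-consequence by Corollary 4.2. It is not a g-coherent consequence, because adding $(a|c)[0,0]$ preserves g-coherence. Indeed, the point mass at $a\wedge b\wedge\neg c$ is a witness for every subset that meets $P$, and the point mass at $\neg a\wedge b\wedge c$ is a witness for the remaining singleton.

All members of $M_{\neg a}$ are $z$-minimal, while the lex-minimal ones are those with $Pr(b)=1$. So $(b|\neg a)[1,1]$ is a lex-consequence but not a $z$-consequence. Finally, $(b|\neg a)[0,0]$ is vacuously a logical consequence, but not a lex-consequence. □

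### 4.2 Relationship to Probability Rankings

A *probability ranking* $\kappa$ maps interpretations to $\{0,1,\dots\}\cup\{\infty\}$ and takes the value 0. It is *admissible* with $(L,P)$ if two conditions hold:

- Only models of $L$ have finite rank.
- Each $B\in P$ has a verifier of finite rank that is ranked strictly below all falsifiers of $B$.

Let $\kappa(\phi>0)$ be the least rank of an interpretation with $Pr(\phi)>0$, where $\min\emptyset=\infty$. We say that $\kappa$ *accepts* $C=(\psi|\phi)[l,u]$ if $\kappa(\phi>0)=\infty$, or if every $Pr$ with $Pr(\phi)>0$ and rank $\kappa(\phi>0)$ satisfies $C$. These definitions restate the rank inequalities of [9, Section 3.1].

The two cases used above also yield Theorems 3.1 and 3.2 of [9].

**Theorem 4.4** *Let $KB=(L,P)$ be a knowledge base, and let $C=(\psi|\phi)[l,u]$.*

*(a) If $L$ is satisfiable, then $KB$ is g-coherent iff it has an admissible probability ranking.*

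*(b) If $KB$ is g-coherent, then $KB\mathrel{\|\!\sim}^{g}C$ iff every admissible probability ranking accepts $C$.*

The hypothesis on $L$ in (a) is not stated in [9], but it is needed. If $L$ is unsatisfiable, then $(L,\emptyset)$ is g-coherent and has no admissible probability ranking.

**Proof.** Given an admissible $\kappa$ and a nonempty $S\subseteq P$, choose $W_S$ of least rank among the verifiers of members of $S$. This rank is finite, and every falsifier of a member of $S$ has greater rank. In particular, $W_S$ is a witness for $S$.

(a) If an admissible $\kappa$ exists, these witnesses give g-coherence by Lemma 2.1. Conversely, let $KB$ be g-coherent. Under $\kappa^z$, each $B\in P_i$ has a verifier of rank at most $i$, while its falsifiers have rank greater than $i$. The value 0 is taken at a witness for $P$, or at any model of $L$ if $P$ is empty. So $\kappa^z$ is admissible.

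(b) Assume $KB\mathrel{\|\!\sim}^{g}C$. Let $\kappa$ be admissible, and let $Pr$ satisfy $Pr(\phi)>0$ and $\kappa(Pr)=\kappa(\phi>0)<\infty$. Define $p$ and $D$ as in the proof of Theorem 4.1, and let $S\subseteq P$. If $Pr\models S$, then $Pr$ is a witness for $S\cup\{D\}$. Otherwise $\kappa(W_S)<\kappa(Pr)$, so $W_S(\phi)=0$ and $W_S$ is a witness for $S\cup\{D\}$. Thus $(L,P\cup\{D\})$ is g-coherent, and $Pr\models C$.

Conversely, suppose that $(L,P\cup\{D\})$ is g-coherent for some $D=(\psi|\phi)[p,p]$ with $p\notin[l,u]$. Then $L$ is satisfiable, and (a) gives a ranking $\kappa$ admissible with this extension, hence with $KB$. We have $\kappa(\phi>0)<\infty$, and the interpretations attaining this minimum verify $D$. They therefore falsify $C$, so $\kappa$ does not accept $C$. □

### 4.3 Relationship to Classical Formalisms

Identify a default $\psi\leftarrow\phi$ with $(\psi|\phi)[1,1]$, and a world with its point mass. Classical System $Z$ and classical lexicographic entailment are then given by the definitions of Sections 2 and 3, with worlds as the only interpretations. For completeness, we include the routine proof of [9, Theorem 4.12], for which we claim no novelty.

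**Theorem 4.5** *Let $KB=(L,P)$ be g-coherent, with all intervals in $P$ equal to $[1,1]$. Then $(\beta|\alpha)[1,1]$ is a $z$-consequence (respectively, lex-consequence) of $KB$ iff $\beta\leftarrow\alpha$ is one classically.*

**Proof.** An interpretation satisfies a member of $L\cup P$, or $(\beta|\alpha)[1,1]$, iff every world in its support does. A model of $L\cup S$ that verifies a member of $P$, where $S\subseteq P$, can therefore be replaced by a world in its support that satisfies that member's antecedent. So tolerance and the $z$-partition are the classical ones.

Likewise, in either preference order, each $\alpha$-world in the support of $Pr\in M_\alpha$ lies in $M_\alpha$ and is at least as good as $Pr$. Both orders are total preorders. Hence the classically minimal worlds remain minimal in $M_\alpha$, and every $\alpha$-world in the support of a minimal $Pr$ is classically minimal. These two facts give the two directions. □

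## 5 Summary and Outlook

For finite g-coherent knowledge bases, we have derived the chain from g-coherent to logical entailment from the subset criterion alone. The key step is that a $z$-minimal member of $M_\phi$ either satisfies a given subset of the constraints, or is outranked by a witness for that subset, which must then give $\phi$ probability zero.

The proof of Theorem 4.1 never mixes interpretations or takes limits of them. It therefore remains valid when all definitions are restricted to any fixed class of interpretations. It would be interesting to study the resulting entailment relations for classes defined by independence assumptions.
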